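# Low-Rank Estimation of Nonlinear Panel Data Models with Random Coefficients of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies nonlinear panel models with interactive fixed effects whose objective function may be nonconvex and may contain an unknown function of the index and the covariates. The leading case is binary choice with random coefficients, when no parametric form is given for the distribution of either the coefficients or the error. We construct a two-step estimator. The first step uses nuclear-norm regularization. The second applies a fixed number of updates on separate subsamples. The estimator of the common parameters, including the mean of the random coefficients, is $\sqrt{NT}$-consistent and asymptotically normal, with no incidental parameter bias. The number of factors need not be known, and the scores may be serially correlated. In dynamically complete likelihood models the estimator attains the semiparametric efficiency bound.

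## 1 Introduction

Economic agents differ in ways that the data do not record. They differ in their baseline propensities and in their responses to covariates, and theory seldom says how either is distributed.

Large panels allow the first kind of heterogeneity to be handled without distributional assumptions. Interactive fixed effects let each unit react in its own way to common shocks. Bai (2009) develops the linear theory. Chen, Fernández-Val and Weidner (2021) treat single-index models with a known concave log-likelihood. Yao (2025) allows nonconvex objectives and thereby admits the second kind of heterogeneity, through random coefficients. That paper starts from a nuclear-norm regularized (NNR) estimator and obtains a biased normal limit after a logarithmic number of iterations (Theorems 2 and 3 there).

These limit results require a likelihood that is known up to finitely many common parameters. In a random coefficients model, the researcher must specify the law of the coefficients and the law of the error. Yao (2025) closes with two questions: whether finitely many iterations suffice, and whether richer coefficient heterogeneity can be accommodated.

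We address both by adding an unknown function to the objective. The function is evaluated at an index that contains the fixed effects. Its argument is therefore estimated with an error of order $(NT)^{-1/4}$, whose square is as large as the standard error of interest. Orthogonal scores alone do not remove an error of this size.

We make three contributions. First, we obtain a centered $\sqrt{NT}$ normal limit and a consistent variance estimator in the larger model (Theorem 3). In particular, the mean of the random coefficients can be estimated at the parametric rate without a parametric model for their distribution (Corollary 1). The coefficients may be discrete, multimodal or serially dependent.

Second, the procedure is not iterative. When the likelihood is known, its second step consists of $p+2$ quadratic programs, where $p$ is the number of common parameters. It delivers the limit law of Yao's bias-corrected iterative estimator without estimating any bias term.

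Third, we derive the efficiency bound and show that it is attained (Theorem 4). No observation is trimmed on the basis of its index, although the fixed effects can make the pooled index density arbitrarily thin in its tails. The key is Lemma B.3, which shows that the least favorable direction stays bounded nevertheless.

The generality has a price. Like much of the semiparametric choice literature, we need one continuous regressor with a nonrandom coefficient and sufficiently wide support. Our moment and identification conditions are also stronger than Yao's in two respects, stated in Section 4.

Three strands of research bear on this work. The first concerns panels with unobserved effects. Zeleneev and Zhang (2026) give computational guarantees, and Xu, Miao, Dhaene and Beyhum (2026) justify the bootstrap, both for known single-index likelihoods. Mugnier and Wang (2024) allow a nonparametric link with two-way effects and heterogeneous slopes, and prove identification and consistency. Feng, Peng, Su and Yang (2019), Chen, Ma and Yu (2026), and Freeman and Kristensen (2026) study semiparametric models in which the unobserved effects enter the outcome additively. We know of no published $\sqrt{NT}$ limit theory with interactive effects inside an unknown function.

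The second strand is semiparametric choice in cross sections. Ichimura (1993) and Klein and Spady (1993) treat unknown links. Our identification of the mean coefficients adapts the special regressor idea of Lewbel (2000). Chen, Khan and Tang (2016) study the information that such a regressor provides under symmetry.

The third strand supplies our tools. The first-step analysis follows Negahban, Ravikumar, Wainwright and Yu (2012), Moon and Weidner (2018), and Yao (2025). Refitting rows and columns after a low-rank estimate appears in Chernozhukov, Hansen, Liao and Zhu (2023) and Chen and Li (2022). Direct estimation of a Riesz representer follows Chernozhukov, Newey and Singh (2022). Our last step combines the jackknife of Dhaene and Jochmans (2015) with the use of separate samples for separate nuisance estimates, as in Newey and Robins (2018) and Chen, Ma and Yu (2026). Iwakura (2014) derives convolution bounds with fixed effects.

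Section 2 gives the model and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** Put $n=\sqrt{NT}$. Positive constants $c,C$ do not depend on $i,t,n$, and $a\lesssim b$ means $a\le Cb$. We write $a\preceq b$ if $|a|/b=O_p(n^\epsilon)$ for every $\epsilon>0$; in a uniform statement this refers to the supremum of the ratio. "W.p.a.1" means with probability approaching one. The Euclidean norm is $|\cdot|$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

For an array $g=(g_{it})$ of functions of the data, let $\bar{\mathbb P}g=n^{-2}\sum_{i,t}\mathbb Eg_{it}$ and $\|g\|_2^2=\bar{\mathbb P}|g|^2$. Estimates are held fixed inside these expectations. For matrices, $\|A\|_2=\|A\|_F/n$ and $\langle A,B\rangle=n^{-2}\sum_{i,t}A_{it}B_{it}$. A pair $(i,t)$ is called a cell.

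## 2 Model

We observe $W_{it}=(Y_{it},X_{it})$ for $i\le N$ and $t\le T$. The covariates are $X_{it}=(V_{it},U_{it},R_{it})$. Here $V_{it}$ is scalar, $U_{it}\in[0,1]^d$ with $d\ge0$, and $R_{it}$ may contain discrete variables and lagged outcomes.

For $\alpha=(\theta,\pi)\in\Theta\times\Phi\subset\mathbb R^{p+1}$ and a function $h$, define
$$
Z_{it}(\alpha)=V_{it}+\zeta(U_{it},R_{it})'\alpha,\qquad 
\xi_{it}(\alpha,h)=\big(\alpha,\ h(Z_{it}(\alpha),U_{it})\big),\tag{2.1}
$$
where $\zeta$ is known. The full parameter is $\eta=(\theta,\Pi,h)$. Write $\alpha_{it}=(\theta,\pi_{it})$, $\xi_{it}(\eta)=\xi_{it}(\alpha_{it},h)$ and $\ell_{it}(\eta)=\ell(W_{it};\xi_{it}(\eta))$. The loss $\ell$ is known and may be nonconvex. The true value satisfies
$$
\eta_0\in\operatorname*{argmin}_{\eta\in\Theta\times\Phi^{N\times T}\times\mathcal H}\bar{\mathbb P}\ell(\eta),\qquad \Pi_0=\Lambda_0F_0'.\tag{2.2}
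$$
The rows $\lambda_{0i},f_{0t}\in\mathbb R^r$ are treated as nonrandom, and $r$ is unknown. We abbreviate $Z_{0,it}=Z_{it}(\alpha_{0,it})$ and $\xi_{0,it}=\xi_{it}(\eta_0)$.

The functions in $\mathcal H$ are defined on $\mathcal D=\mathcal Z\times[0,1]^d$, where the compact interval $\mathcal Z$ contains all index values. Dots denote derivatives in $z$. We often suppress the argument $U_{it}$.

**Remark 1.** A shift of the index that depends on $U_{it}$ can be absorbed by $h$. We exclude this by fixing a smooth even probability density $\omega$, supported in $[-z_0,z_0]$, and requiring
$$
\int\omega(z)h(z,u)\,dz=0\quad\text{for every }u.\tag{2.3}
$$

### 2.1 Examples

**Example 1 (Known likelihood).** Deleting $h$ and the index gives the model of Yao (2025), including its logit model with Gaussian coefficients. All conditions on $h$ and the index are then void.

**Example 2 (Unknown link).** Let $d=0$ and $\mathbb E[Y_{it}\mid X_{it}]=\Psi'(h_0(V_{it}+R_{it}'\theta_0+\pi_{0,it}))$. Use the loss $\Psi(h)-Yh$. The choices $\Psi(h)=\log(1+e^h)$, $e^h$ and $h^2/2$ cover binary, count and continuous outcomes.

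**Example 3 (Random coefficients of unknown distribution).** Let
$$
Y_{it}=\mathbb 1\{V_{it}+U_{it}'\beta_{it}+R_{it}'\gamma_0+\pi_{0,it}\ge\varepsilon_{it}\}.
$$
The pair $(\beta_{it},\varepsilon_{it})$ is independent of $X_{it}$, has a fixed unknown law, and may be serially dependent. Put $\bar\beta_0=\mathbb E\beta_{it}$, $\theta_0=(\bar\beta_0,\gamma_0)$ and $\zeta=(U,R,1)$. The choice probability is $P_0(Z_{0,it},U_{it})$, where
$$
P_0(z,u)=\mathrm P\{\varepsilon_{it}-u'(\beta_{it}-\bar\beta_0)\le z\}.
$$
We use the loss of Example 2 in either of two cases.

(a) The law of $(\beta_{it}-\bar\beta_0,\varepsilon_{it})$ is symmetric about zero, and $\dot P_0>0$. Take $h_0=\log\{P_0/(1-P_0)\}$ and $\Psi(h)=\log(1+e^h)$.

(b) No symmetry is assumed, but $\mathbb E\varepsilon_{it}=0$ and $|\varepsilon_{it}-u'(\beta_{it}-\bar\beta_0)|\le z_1<z_0$ for all $u$. Take $\omega$ equal to a positive constant on $[-z_1,z_1]$, $h_0=P_0-1/2$ and $\Psi(h)=(h^2+h)/2$.

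## 3 Estimation

Set
$$
L=\lceil\log^2n\rceil,\qquad q=1/\log n,\qquad \psi=e^{\sqrt{\log n}},\qquad \delta_n=n^{-3/7}.
$$
Cut each unit's time series into consecutive blocks of length $L$, and add a fictitious initial block. Independently of the data and of each other, give the blocks labels $0,\dots,4$ with probabilities $q_0=1-4q$ and $q_1=\dots=q_4=q$.

A cell belongs to *fold* $k$ if its block and the preceding block both carry label $k$. Fold 0 then contains a fraction $1-o_p(1)$ of the sample. Define
$$
m^k_{it}=q_k^{-2}\,\mathbb 1\{(i,t)\in\text{fold }k\},\qquad \mathbb P_kg=n^{-2}\sum_{i,t}m_{it}^kg_{it}.
$$
The steps below are well defined w.p.a.1. On the complementary event the estimator may be set arbitrarily.

### 3.1 First Step: Nuclear Norm Regularization

**Step 1.** With $\nu=\psi n^{-3/2}$, compute
$$
\check\eta=(\check\theta,\check\Pi,\check h)\in\operatorname*{argmin}_{\Theta\times\Phi^{N\times T}\times\mathcal H}\ \mathbb P_1\ell(\eta)+\nu\|\Pi\|_*.
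$$
Let $\hat r$ count the singular values of $\check\Pi$ above $n^{3/4}$. Let $\check F/\sqrt T$ contain the leading $\hat r$ right singular vectors, and put $\check\Lambda=\check\Pi\check F/T$.

This estimator is accurate on average. However, one badly estimated row can cause an error of order $1/n$ in the final estimator. The next step repairs such rows.

**Step 2.** Let $[\cdot]$ denote projection onto $\Phi$. For each $i$, minimize
$$
\sum_tm_{it}^2\,\ell\big(W_{it};\xi_{it}((\check\theta,[\lambda'\check f_t]),h)\big)
$$
over $|\lambda|\le\psi$ and $h\in\mathcal H$, where the superscript on $m$ is the fold index. Call the minimizing loading $\lambda_i^\dagger$. Set $\tilde\lambda_i=\check\lambda_i$ if $|\check\lambda_i-\lambda_i^\dagger|\le\delta_n$, and $\tilde\lambda_i=\lambda_i^\dagger$ otherwise. Obtain $\tilde f_t$ symmetrically, using $\check\Lambda$. The pilot estimator is
$$
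\tilde\eta=(\tilde\theta,\tilde\Pi,\tilde h)=(\check\theta,\tilde\Lambda\tilde F',\check h).
$$

### 3.2 Second Step: Noniterative Estimation

Let $s=\partial_\xi\ell$. Let $H(w;\xi)$ be $\partial_\xi^2\ell$ or a substitute allowed by Assumption 2, such as the Fisher information. Write $s(\eta)$ and $H(\eta)$ for the arrays evaluated at $\xi_{it}(\eta)$.

For a direction $v=(v_\theta,v_\Pi,v_h)$, put $v_{it}=(v_\theta,v_{\Pi,it})$. The derivative of $\xi_{it}$ in this direction is
$$
(D_\eta v)_{it}=\Big(v_{it},\ \dot h(Z_{it}(\alpha_{it}))\,\zeta_{it}'v_{it}+v_h(Z_{it}(\alpha_{it}))\Big).
$$
We write $D_0=D_{\eta_0}$ and $\tilde D=D_{\tilde\eta}$.

**Step 3.** Put $\eta^h=(\tilde\theta,\tilde\Pi,h)$ and $v=(v_\theta,A\tilde F'+\tilde\Lambda B',0)$. For $k=3,4$, minimize
$$
\mathcal L_k=\mathbb P_k\Big[\ell(\eta^h)+s(\eta^h)'D_{\eta^h}v+\tfrac12(D_{\eta^h}v)'H(\eta^h)D_{\eta^h}v\Big]\tag{3.1}
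$$
over $h\in\mathcal H$ and $(v_\theta,A,B)$, where $v_\theta$ and all rows of $A$ and $B$ have norm at most $3\delta_n$. At the minimizer, set
$$
\hat\eta_k=\big(\tilde\theta+v_\theta,\ (\tilde\Lambda+A)(\tilde F+B)',\ h\big).
$$

**Step 4.** Let $\kappa=\lceil(d+1)/3\rceil$. Divide $\mathcal D$ into equal boxes, with $\lceil n^{1/(3\kappa)}\rceil$ intervals per axis. Let $\mathcal G_n$ consist of the continuous functions that satisfy (2.3) and are, on each box, polynomials of degree at most $\kappa$ in each coordinate. Its dimension is $O(n)$. For $j\le p$, let $\hat v^j$ minimize
$$
\tfrac12\mathbb P_1\big[(\tilde Dv)'H(\tilde\eta)\tilde Dv\big]-v_{\theta,j}\tag{3.2}
$$
over $v=(v_\theta,A\tilde F'+\tilde\Lambda B',v_h)$ with $v_h\in\mathcal G_n$. The quantities $|v_\theta|$ and $\|v_h\|_\infty$ and the row norms of $A$ and $B$ are constrained to be at most $\psi$. Put $\hat\Gamma^j=\tilde D\hat v^j$.

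**Step 5.** Let $\vartheta_j(\eta)=\theta_j-\mathbb P_0[\hat\Gamma^{j\prime}s(\eta)]$. The estimator is
$$
\hat\theta=2\,\vartheta\Big(\frac{\hat\eta_3+\hat\eta_4}2\Big)-\frac{\vartheta(\hat\eta_3)+\vartheta(\hat\eta_4)}2.\tag{3.3}
$$

In Example 1, (3.1) and (3.2) have quadratic objectives and convex constraints. They are convex programs when $H$ is positive semidefinite.

## 4 Theoretical Results

Let $\mu$ be the average over cells of the laws of $(Z_{0,it},U_{it})$. For a function $g$ on $\mathcal D$, $\|g\|_2$ is its $L_2(\mu)$ norm, and $\|g\|_{it}^2=\mathbb Eg(Z_{0,it},U_{it})^2$. Let $\|g\|_{\rm sm}$ be the largest essential supremum of its partial derivatives of order at most $4(d+1)$. For directions, $\|v\|_2^2=|v_\theta|^2+\|v_\Pi\|_2^2+\|v_h\|_2^2$.

Let $\mathcal P$ be the orthogonal projection onto $\mathcal T=\{AF_0'+\Lambda_0B'\}$, and let $\mathcal M=I-\mathcal P$. The excess risks are $\mathcal E_{it}(\eta)=\mathbb E[\ell_{it}(\eta)-\ell_{it}(\eta_0)]$ and $\mathcal E=n^{-2}\sum_{i,t}\mathcal E_{it}$.

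**Assumption 1 (Sampling and parameters).**

(i) The sequences $(W_{it})_t$ are independent across $i$, with $\beta$-mixing coefficients at most $Ce^{-cj}$ at lag $j$. The covariates and $\zeta$ are bounded, and $c\le N/T\le C$.

(ii) The rank $r\ge1$ is fixed. The rows of $\Lambda_0$ and $F_0$ are bounded, $\Lambda_0'\Lambda_0/N\ge cI$ and $F_0'F_0/T\ge cI$.

(iii) The set $\Theta\times\Phi$ is compact and convex. It contains the ball of radius $c$ around each $\alpha_{0,it}$.

(iv) The set $\mathcal H$ is convex and uniformly closed. Its elements satisfy (2.3) and $\|h\|_{\rm sm}\le C$. It contains $h_0+g$ whenever $g$ satisfies (2.3) and $\|g\|_{\rm sm}\le c$.

**Assumption 2 (Smoothness).** On $\Theta\times\Phi\times[-C,C]$, the loss is four times continuously differentiable in $\xi$, with derivatives bounded by $M(w)\ge1$. The symmetric matrix $H(w;\cdot)$ is bounded by $M(w)$ and is $M(w)$-Lipschitz. Almost surely, $\mathbb E[\exp(M(W_{it})^c)\mid X_{it}]\le C$ and
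$$
\mathbb E[s_{it}(\eta_0)\mid X_{it}]=0,\qquad 
J_{it}:=\mathbb E[\partial_\xi^2\ell(W_{it};\xi_{0,it})\mid X_{it}]=\mathbb E[H_{it}(\eta_0)\mid X_{it}].
$$

**Assumption 3 (Identification).** On the parameter space:

(i) $\mathcal E(\eta)\ge c\|\eta-\eta_0\|_2^2$ whenever $\Delta=\Pi-\Pi_0$ satisfies
$$
\|\Delta\|_*\le4\|\mathcal P\Delta\|_*+n(|\theta-\theta_0|+\|h-h_0\|_2);
$$

(ii) $\mathcal E_{it}(\theta_0,\Pi,h)\ge c(|\pi_{it}-\pi_{0,it}|^2+\|h-h_0\|_{it}^2)$ for every cell.

**Assumption 4 (Special regressor).**

(i) Given $R_{it}$, the pair $(Z_{0,it},U_{it})$ has a $C^\kappa$ density $\rho_{it}(z,u\mid R_{it})$ on $\mathbb R\times[0,1]^d$. It is unimodal in $z$ and at least $c$ when $|z|\le z_0$. Its partial derivatives of order $l\le\kappa$ are bounded in absolute value by $C\rho_{it}^{1-l/(2\kappa)}$.

(ii) As functions of $(z,u)\in\mathcal D$ for given $R_{it}$, both $J_{it}$ and $\zeta$ have versions bounded in $C^\kappa$. The last diagonal entry of $J_{it}$ is at least $c$.

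In Example 1, Assumption 3(i) is the restricted strong convexity condition of Yao (2025). Our conditions are then stronger than those of that paper in two respects. The derivative bounds are global, with exponential-type conditional tails instead of $8+\iota$ moments. Also, Assumption 3(ii) is a global version of that paper's curvature condition in $\pi$. On the other hand, we need no likelihood, no stationarity and no separation between singular values.

Assumption 4(i) lets the support of the index move with the fixed effects. For example, let $U_{it}$ have a smooth density bounded away from zero given $R_{it}$. Let $V_{it}$ be a bounded smooth function of $(U_{it},R_{it})$ and the effects, plus an independent shock with density proportional to $(\sigma^2-v^2)_+^{2\kappa}$. The assumption holds if $\sigma$ is large enough.

The remaining conditions have a simple verification.

**Proposition 1.** *Suppose that Assumptions 1 and 4(i) hold. Let $\zeta=(U,R,1)$, $\ell=\Psi(h)-Yh$ and $H=\partial_\xi^2\ell$, where $\Psi$ is smooth and $\Psi''>0$. Suppose that*
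$$
\mathbb E[Y_{it}\mid X_{it}]=\Psi'(h_0(Z_{0,it},U_{it})),\qquad \mathbb E[e^{|Y_{it}|^c}\mid X_{it}]\le C,\qquad \operatorname{Var}(U_{it},R_{it})\ge cI.
$$
*Suppose also that every $h\in\mathcal H$ satisfies*
$$
y\int\omega(z)h(z+y,u)\,dz\ge cy^2\quad\text{whenever }[-z_0,z_0]+y\subset\mathcal Z.\tag{4.1}
$$
*Then (2.2) and Assumptions 2, 3 and 4(ii) hold.*

### 4.1 Rate of Convergence

**Theorem 1.** *Under Assumptions 1–4, the following hold w.p.a.1.*

*(i) $\|\check\eta-\eta_0\|_2\lesssim\psi n^{-1/2}$ and $\hat r=r$.*

*(ii) $\|\tilde\eta-\eta_0\|_2\lesssim\psi n^{-1/2}$. There is a bounded matrix $\Xi$ with bounded inverse such that $\Lambda_*=\Lambda_0\Xi$ and $F_*=F_0\Xi'^{-1}$ satisfy*
$$
\max_i|\tilde\lambda_i-\lambda_{*i}|\le2\delta_n,\qquad\max_t|\tilde f_t-f_{*t}|\le2\delta_n.
$$

### 4.2 Asymptotic Normality

Let $\partial_\alpha\ell_{it}$ and $\partial_\pi\ell_{it}$ denote derivatives of $\ell(W_{it};\xi_{it}(\alpha,h_0))$ at $\alpha_{0,it}$. Put $\iota_{it}=\mathbb E\partial_\pi^2\ell_{it}$, which lies in $[c,C]$ by Assumptions 2 and 3(ii). For $k=3,4$, define $e^k=aF_0'+\Lambda_0b'$, where
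$$
a_i=-\Big(\sum_t\iota_{it}f_{0t}f_{0t}'\Big)^{-1}\sum_tm_{it}^k\partial_\pi\ell_{it}f_{0t},\qquad
b_t=-\Big(\sum_i\iota_{it}\lambda_{0i}\lambda_{0i}'\Big)^{-1}\sum_im_{it}^k\partial_\pi\ell_{it}\lambda_{0i}.
$$
The matrix $e^k$ has mean zero and depends only on fold $k$. The next result shows that one update reduces the estimation error to this noise, up to a term of smaller order.

**Theorem 2.** *Under Assumptions 1–4, for $k=3,4$,*
$$
\hat\eta_k=\eta_0+(0,e^k,0)+\chi^k,\qquad\|\chi^k\|_2\preceq n^{-19/28}.
$$
*W.p.a.1, $\operatorname{rank}\chi_\Pi^k\le3r$ and $\max_{i,t}|\chi_{it}^k|\lesssim\delta_n$. For nonrandom matrices $G$ with bounded entries, $\langle G,\mathcal M\chi_\Pi^k\rangle=o_p(n^{-1})$.*

To describe the limit, let $\mathbb T$ be the space of directions with $v_\Pi\in\mathcal T$ and with $v_h\in L_2(\mu)$ satisfying (2.3) for almost every $u$. Put
$$
Q(v,w)=\bar{\mathbb P}[(D_0v)'J\,D_0w].
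$$
By Lemma B.1, $Q$ is an inner product on $\mathbb T$ whose norm is equivalent to $\|\cdot\|_2$. Define the least favorable direction $v^{*j}\in\mathbb T$ by
$$
Q(v^{*j},w)=w_{\theta,j}\quad\text{for all }w\in\mathbb T.\tag{4.2}
$$
Let $\Gamma^{*j}=D_0v^{*j}$, $\varphi_{it,j}=-\Gamma_{it}^{*j\prime}s_{it}(\eta_0)$ and $\Omega_{NT}=\operatorname{Var}(n^{-1}\sum_{i,t}\varphi_{it})$. With $\hat\varphi_{it,j}=-\hat\Gamma_{it}^{j\prime}s_{it}(\tilde\eta)$, put
$$
\hat\Omega=n^{-2}\sum_i\sum_{|t-t'|\le L}m_{it}^0m_{it'}^0\hat\varphi_{it}\hat\varphi_{it'}'.
$$

**Theorem 3.** *Under Assumptions 1–4,*
$$
\sqrt{NT}(\hat\theta-\theta_0)=\frac1{\sqrt{NT}}\sum_{i,t}\varphi_{it}+o_p(1),\qquad\hat\Omega-\Omega_{NT}\xrightarrow{p}0.
$$
*If $\Omega_{NT}\to\Omega$, then $\sqrt{NT}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,\Omega)$.*

The bias disappears for the following reason. Each $\vartheta(\hat\eta_k)$ carries a bias of order $1/n$, which is a weighted average of the squares $(e_{it}^k)^2$. The combination (3.3) replaces these squares by the products $e_{it}^3e_{it}^4$ of noise from two different folds. These products average out.

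**Corollary 1.** *In Example 3(a) or 3(b), suppose that Assumptions 1(i)–(iii) and 4(i) hold, $\operatorname{Var}(U_{it},R_{it})\ge cI$ and $\|h_0\|_{\rm sm}<\infty$. Let $\mathcal H$ consist of all functions that satisfy (2.3), (4.1) with a sufficiently small constant, and $\|h\|_{\rm sm}\le C$ with a sufficiently large constant. Then Theorem 3 holds for $\theta_0=(\bar\beta_0,\gamma_0)$.*

Suppose, for instance, that $\varepsilon_{it}$ is logistic or normal with unknown scale and is independent of $\beta_{it}$. Then the conditions on $h_0$ hold for every symmetric law of $\beta_{it}-\bar\beta_0$ with $4(d+1)$ finite moments.

### 4.3 Efficiency

Define the matrix $\bar W_{NT}$ by
$$
y'\bar W_{NT}\,y=\min\{Q(v,v):v\in\mathbb T,\ v_\theta=y\}.
$$
In Example 1 this is the matrix $\bar W_{NT}$ of Yao (2025).

**Theorem 4.** *Let Assumptions 1–4 hold. Suppose that $e^{-\ell(y,x;\xi)}$ is a density in $y$ for all $(x,\xi)$, and that at $\xi_{0,it}$ it is the density of $Y_{it}$ given $X_{it}$ and the unit's past. Suppose also that $\mathbb E[s_{it}(\eta_0)s_{it}(\eta_0)'\mid X_{it}]=J_{it}$ and $\bar W_{NT}\to\bar W_\infty$. Then $\Omega_{NT}\to\bar W_\infty^{-1}$.*

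*Moreover, there is a local submodel with rank-$r$ effects along which $\hat\theta$ is regular. Every estimator that is regular along this submodel has a limit law equal to the convolution of $\mathcal N(0,\bar W_\infty^{-1})$ with some probability law.*

The bound refers to model (2.1)–(2.3). In Example 3 it does not exploit the further restrictions on $h_0$ implied by symmetry or by the mixture structure.

## 5 Conclusion

Centered $\sqrt{NT}$ inference with interactive fixed effects requires neither a parametric likelihood nor a growing number of iterations. In particular, the distribution of random coefficients can be left nonparametric.

Two practical questions remain open. As in Yao (2025), the theory concerns global minimizers of possibly nonconvex criteria, and we prove no computational guarantee for them. Also, the fold sizes and radii were chosen to simplify the proofs. We have not studied finite-sample performance, and practical use will require further work on these choices.

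# Appendix

Throughout, $n$ is large. The symbol $K_n$ denotes a power of $\log n$ that may change from line to line, so $K_n=o(\psi)$ and $\psi\preceq1$. We identify a matrix $G$ with the direction $(0,G,0)$ and a function $g$ with $(0,0,g)$. Let $\bar\rho$ be the density of $\mu$. By Assumption 4(i), $\rho_{it}^{1/(2\kappa)}$ is Lipschitz with bounded support. Hence $\rho_{it}$ is bounded and $\sqrt{\rho_{it}}$ is Lipschitz.

Assumptions 1 and 2 give
$$
\begin{gathered}
|\xi_{it}(\eta)-\xi_{0,it}|\lesssim|\alpha_{it}-\alpha_{0,it}|+|(h-h_0)(Z_{0,it})|,\\
|\mathbb E[s_{it}(\eta)\mid X_{it}]|\lesssim|\xi_{it}(\eta)-\xi_{0,it}|,\qquad
|\mathcal E_{it}(\eta)|\lesssim\mathbb E|\xi_{it}(\eta)-\xi_{0,it}|^2.
\end{gathered}\tag{A.1}
$$
Every $\Delta\in\mathcal T$ has a representation
$$
\Delta=AF_0'+\Lambda_0B',\qquad\|A\|_F+\|B\|_F\lesssim\sqrt n\,\|\Delta\|_2,\tag{A.2}
$$
obtained by taking $A=\Delta F_0(F_0'F_0)^{-1}$. The same holds for any other pair of factor matrices that satisfies Assumption 1(ii). Finally, if $|f_{it}|\lesssim M(W_{it})$, Davydov's covariance inequality gives
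$$
|\operatorname{Cov}(f_{it},f_{it'})|\lesssim e^{-c|t-t'|},\qquad\operatorname{Var}\Big(\sum_{i,t}G_{it}f_{it}\Big)\lesssim\|G\|_F^2\quad\text{for nonrandom }G.\tag{A.3}
$$

## A Proofs of Convergence Rate Results

### A.1 Auxiliary lemmas

**Lemma A.1.**

*(i) Let $S$ be a nonrandom set of cells, and let $m=m^k$ or $m\equiv1$. Consider at most $e^D$ nonrandom pairs $(f,g)$ of arrays of functions, where $D\ge1$ and $|f_{it}(W_{it})|\le M(W_{it})g_{it}(X_{it})$. With probability at least $1-n^{-5}$, every pair satisfies*
$$
\frac1{|S|}\Big|\sum_S(m_{it}f_{it}-\mathbb Ef_{it})\Big|\le K_n\Big\{\Big(\frac1{|S|}\sum_S\mathbb Eg_{it}^2\Big)^{1/2}\sqrt{\frac D{|S|}}+\|g\|_\infty\frac D{|S|}\Big\}.
$$

*(ii) If $|f_{it}|\lesssim M(W_{it})$, then $\|(m_{it}^kf_{it}-\mathbb Ef_{it})_{i,t}\|_{\rm op}\preceq\sqrt n$.*

*(iii) W.p.a.1, uniformly over the parameter space,*
$$
|(\mathbb P_k-\bar{\mathbb P})[\ell(\theta,\Pi,h)-\ell(\theta,\Pi_0,h)]|\le K_nn^{-3/2}(\|\Pi-\Pi_0\|_*+1).
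$$

*(iv) Given the labels, the joint law of the five folds is within $o(1)$ in total variation of the product of their marginal laws, uniformly in the labels.*

**Proof.** Consider segments of one unit's time series that are separated by at least $L$ periods. By the definition of $\beta$-mixing and induction, their joint law is within $CTe^{-cL}$ in total variation of the product law (Yu, 1994). Summed over units, this is at most $n^{-20}$.

Adjacent blocks cannot belong to different folds. Hence the maximal runs of cells in a common fold are separated by whole unused blocks. Applying the preceding bound to all runs, and to the runs of each fold, proves (iv).

For (i)–(iii), split the cells into $2L$ classes according to $t\bmod 2L$. Within a class the weights are independent, and the observations may be treated as independent at a cost of $n^{-20}$ in probability. It suffices to bound each class and add the bounds.

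Truncate at $M\le K_n$, with $K_n$ chosen so that $\mathbb E[M\mathbb 1\{M>K_n\}\mid X_{it}]\le n^{-20}$. The truncation changes no observation except on an event of probability $n^{-18}$, and its effect on expectations is smaller than the stated bounds. The weights are also at most $K_n$. Part (i) now follows from Bernstein's inequality and a union bound.

An $N\times T$ matrix with independent centered entries bounded by one has expected spectral norm $O(\sqrt{n\log n})$, by the matrix Bernstein inequality (Tropp, 2012). This proves (ii).

For (iii), fix $(\theta,h)$ and $y>0$. Let $G_y$ be the supremum over $\|\Pi-\Pi_0\|_*\le y$ of the absolute centered sum over one class. The summands vanish at $\pi_{0,it}$ and are $K_n$-Lipschitz in $\pi_{it}$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), $\mathbb EG_y$ is at most $K_ny$ times the expected spectral norm of a matrix of random signs on that class. Thus $\mathbb EG_y\le K_ny\sqrt n$.

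For each $\Pi$, the squared ranges of the summands add up to at most $\sigma^2=K_ny^2$. The functional Hoeffding inequality (Wainwright, 2019, Theorem 3.26) gives $\mathrm P(G_y>\mathbb EG_y+x)\le e^{-x^2/(4\sigma^2)}$. So $G_y\le K_ny\sqrt n$ except with probability $e^{-n}$.

A ball of functions with $l$ bounded derivatives on $\mathcal D$ has sup-norm entropy $O(\epsilon^{-(d+1)/l})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence the entropy of $\mathcal H$ is $O(\epsilon^{-1/4})$ in the sup norm and $O(\epsilon^{-1/3})$ in the $C^1$ norm. A union bound over an $n^{-2}$-net of $\Theta\times\mathcal H$ and over dyadic $y\in[1,Cn^{3/2}]$ proves (iii). ∎

By (iv), statements in probability about the folds may be proved as if the folds were independent given the labels. We do so without further comment.

We use two consequences of (i). First, suppose that $(f,g)$ is indexed by $(\theta,h)$, that $g$ is bounded, and that $f/M$ and $g$ are Lipschitz for $|\theta|+\|h\|_\infty$. An $n^{-2}$-net has $D\lesssim\sqrt n$. So w.p.a.1, uniformly,
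$$
|(\mathbb P_k-\bar{\mathbb P})f|\le K_n(n^{-3/4}\|g\|_2+n^{-3/2}).\tag{A.4}
$$
Second, suppose that $(f,g)$ is indexed by $h\in\mathcal H$ and by $O(n)$ real numbers bounded by $n$. Suppose that $f/M$ and $g$ are $n$-Lipschitz in $h$ for the $C^1$ norm, and $n^C$-Lipschitz in the real numbers. Approximation to within $n^{-2}$ requires $D\lesssim n\log n$. So, uniformly,
$$
(\mathbb P_k-\bar{\mathbb P})f\preceq n^{-1/2}\|g\|_2+n^{-1}\|g\|_\infty+n^{-2}.\tag{A.5}
$$

**Lemma A.2.** *For $g\in\mathcal H-h_0$, $\|\dot g\|_2\lesssim\|g\|_2^{3/4}$ and $\|\ddot g\|_2\lesssim\|g\|_2^{1/2}$.*

**Proof.** Fix $u$ and an interval $I$ of length between $y$ and $2y$. On $I$, write $g$ as a cubic in $z$ plus its Taylor remainder. Equivalence of norms on cubics gives, for $l=1,2$,
$$
\int_I|\partial_z^lg|^2\,dz\lesssim y^{-2l}\int_Ig^2\,dz+|I|\,y^{8-2l}.
$$
By summation, the inequality holds on every interval of length at least $y$.

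We have $\rho_{it}\asymp\min(\rho_{it},c)=\int_0^c\mathbb 1\{\rho_{it}>x\}\,dx$. For $x<c$, the level set in $z$ is an interval containing $[-z_0,z_0]$. Integrating over $x$, $u$, $R_{it}$ and the cells yields
$$
\|\partial_z^lg\|_2^2\lesssim y^{-2l}\|g\|_2^2+y^{8-2l}\quad\text{for }y\le z_0.
$$
Take $y=\min(z_0,\|g\|_2^{1/4})$, or let $y\downarrow0$ if $\|g\|_2=0$. ∎

### A.2 Proof of Proposition 1

Take $M=C(1+|Y|)$. The only nonzero entry of $J_{it}$ is $\Psi''(h_0(Z_{0,it}))$. Assumptions 2 and 4(ii) follow.

Put $y=\zeta_{it}'(\alpha_{it}-\alpha_{0,it})$. By strong convexity of $\Psi$ on compact sets,
$$
\mathcal E_{it}(\eta)\gtrsim\mathbb E\{h(Z_{0,it}+y)-h_0(Z_{0,it})\}^2.
$$
Given $(U_{it},R_{it})$, the density of $Z_{0,it}$ is at least $c\omega$. By Jensen's inequality, (2.3) and (4.1), the right side is at least
$$
c\,\mathbb E\Big\{\int\omega(z)h(z+y,U_{it})\,dz\Big\}^2\gtrsim\mathbb Ey^2\gtrsim|\alpha_{it}-\alpha_{0,it}|^2.
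$$
The last step uses the variance condition and the boundedness of the covariates. Since $h$ is Lipschitz, $\|h-h_0\|_{it}^2\lesssim\mathcal E_{it}(\eta)+\mathbb Ey^2\lesssim\mathcal E_{it}(\eta)$. These cellwise bounds imply (2.2) and Assumption 3. ∎

### A.3 Proof of Theorem 1

**Part (i).** Put $\Delta=\check\Pi-\Pi_0$ and $y=|\check\theta-\theta_0|+\|\check h-h_0\|_2$. If $\|\Delta\|_*+ny\le1$, the rate is immediate. Otherwise Lemma A.1(iii), (A.4) and $K_n=o(\psi)$ give
$$
|(\mathbb P_1-\bar{\mathbb P})[\ell(\check\eta)-\ell(\eta_0)]|\le\tfrac\nu2(\|\Delta\|_*+ny).
$$
Since $\|\Pi_0+\mathcal M\Delta\|_*=\|\Pi_0\|_*+\|\mathcal M\Delta\|_*$, we have $\|\Pi_0\|_*-\|\check\Pi\|_*\le2\|\mathcal P\Delta\|_*-\|\Delta\|_*$. Optimality of $\check\eta$ therefore gives
$$
0\le\mathcal E(\check\eta)\le\tfrac\nu2\big(4\|\mathcal P\Delta\|_*+ny-\|\Delta\|_*\big).
$$
So Assumption 3(i) applies. Because $\|\mathcal P\Delta\|_*\le\sqrt{2r}\,n\|\Delta\|_2$, we obtain $\|\check\eta-\eta_0\|_2\lesssim\nu n=\psi n^{-1/2}$. The $r$th singular value of $\Pi_0$ is at least $cn$, while $\|\Delta\|_F\lesssim\psi\sqrt n$. Weyl's inequality gives $\hat r=r$.

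**Part (ii).** The singular values of $\check\Lambda$ are of order $\sqrt n$. We have $\check\Lambda=\check\Pi\check F/T$ and $\check F=\check\Pi'\check\Lambda(\check\Lambda'\check\Lambda)^{-1}$. Since $\check\Pi$ has bounded entries, both matrices have bounded rows.

Take $\Xi=F_0'\check F/T$, which is bounded. Then $\check\Lambda-\Lambda_*=\Delta\check F/T$ has Frobenius norm $O(\psi)$, so $\Xi^{-1}$ is bounded. Also
$$
\Lambda_*(\check F-F_*)'=(\check\Lambda\check F'-\Pi_0)-(\check\Lambda-\Lambda_*)\check F',
$$
and $\|\check\Lambda\check F'-\Pi_0\|_F\le2\|\Delta\|_F$ by the Eckart–Young theorem. Thus
$$
\|\check\Lambda-\Lambda_*\|_F+\|\check F-F_*\|_F\lesssim\psi.\tag{A.6}
$$

Let $S_i$ be the set of cells of row $i$ in fold 2, and let $\operatorname{av}$ denote the average over $S_i$. By Lemma A.1(i), w.p.a.1, $|S_i|\asymp q^2T$ and $\operatorname{av}f_{0t}f_{0t}'\ge cI$ for all $i$. Condition on the labels and on fold 1. For a candidate $(\lambda,h)$ put
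$$
x^2=\operatorname{av}\big(|[\lambda'\check f_t]-\pi_{0,it}|^2+\|h-h_0\|_{it}^2\big).
$$
Consider its average loss on $S_i$ minus the average loss at $\eta_0$. By Assumption 3(ii), (A.1) and the mean value theorem in $\theta$, the expectation of this difference lies between $cx^2-C\psi^2/n$ and $Cx^2+C\psi^2/n$.

To bound the deviation from the expectation, apply Lemma A.1(i) twice.

- An $n^{-1/2}$-net of the candidates has $D\lesssim n^{1/8}$. It contributes at most $K_n(xn^{-7/16}+n^{-7/8})$.
- The difference between a candidate and a nearest net point has envelope $Cn^{-1/2}$. These differences are approximated to within $n^{-1}$ by a class with $D\lesssim n^{1/4}$. They contribute at most $K_nn^{-7/8}$.

The bounds hold for all rows simultaneously. At $(\lambda_{*i},h_0)$, (A.6) gives $x^2\preceq n^{-1}$. Hence the minimizer has $x\preceq n^{-7/16}$, uniformly in $i$.

By Assumption 1(iii) and $|\lambda'\check f_t|\lesssim\psi$, we have $|\lambda'\check f_t-\pi_{0,it}|\lesssim\psi\,|[\lambda'\check f_t]-\pi_{0,it}|$. The bound on the Gram matrix and (A.6) now give $\max_i|\lambda_i^\dagger-\lambda_{*i}|\preceq n^{-7/16}$. Since $7/16>3/7$, this maximum is at most $\delta_n/2$ w.p.a.1. The replacement rule then implies
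$$
|\tilde\lambda_i-\lambda_{*i}|\le\min(2\delta_n,\ |\check\lambda_i-\lambda_{*i}|).
$$
The same argument applies to columns. Together with (A.6), this proves (ii). ∎

## B Proofs of Inference Results

We work on the event of Theorem 1. Define the centering operator $(\mathcal Cg)(z,u)=g(z,u)-\int\omega(y)g(y,u)\,dy$. It enforces (2.3). It is bounded in the sup norm, in $\|\cdot\|_{\rm sm}$ and, by Assumption 4(i), in $L_2(\mu)$.

**Lemma B.1.** *$|Q(v,w)|\lesssim\|v\|_2\|w\|_2$ for all directions, and $Q(v,v)\gtrsim\|v\|_2^2$ on $\mathbb T$.*

**Proof.** The first bound holds because $J$, $\dot h_0$ and $\zeta$ are bounded. Let $v\in\mathbb T$ have smooth $v_h$. For small $y$, the point $\eta_0+yv$ is in the parameter space and satisfies the cone condition of Assumption 3(i). Also $\mathcal E(\eta_0+yv)=y^2Q(v,v)/2+O(y^3)$. Letting $y\to0$ proves the second bound for such $v$. These directions are dense in $\mathbb T$, because smooth functions are dense in $L_2(\mu)$ and $\mathcal C$ is bounded. ∎

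### B.1 Proof of Theorem 2

Fix $k\in\{3,4\}$ and write $e=e^k$.

**Lemma B.2.**

*(i) $\max_i|a_i|+\max_t|b_t|\preceq n^{-1/2}$.*

*(ii) If $G$ depends only on the labels and on folds other than $k$, then $\langle G,e\rangle\preceq\|\mathcal PG\|_2/n$.*

*(iii) Uniformly over $w\in\mathbb T$ with $w_h\in\mathcal H-h_0$,*
$$
\mathbb P_k[\partial_\alpha\ell_{it}'w_{it}]+Q(e,w)\preceq n^{-3/4}\|w\|_2+n^{-3/2}.
$$

**Proof.** Part (i) is Lemma A.1(i) applied to rows and columns.

Substituting the definitions of $a$ and $b$ gives
$$
\langle G,e\rangle=\mathbb P_k[G^\sharp_{it}\,\partial_\pi\ell_{it}].\tag{B.1}
$$
Here $G^\sharp_{it}$ is the sum of an average over row $i$ of $G$ and an average over column $t$ of $G$, both with bounded nonrandom weights. So $\|G^\sharp\|_2\lesssim\|G\|_2$ and $\|G^\sharp\|_\infty\lesssim\|G\|_\infty$. Since $e\in\mathcal T$, we may replace $G$ by $\mathcal PG$. Applying (A.3) conditionally proves (ii).

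For (iii), treat the three components of $w$ separately. The terms in $w_\theta$ are $\preceq|w_\theta|/n$ by (A.3) and (ii).

Write $w_\Pi=AF_0'+\Lambda_0B'$ as in (A.2). By the definition of $a$,
$$
\mathbb P_k[\partial_\pi\ell_{it}A_i'f_{0t}]+Q(aF_0',AF_0')=0.
$$
What remains of the terms in $A$ is $N^{-1}\sum_iA_i'y_i$, with $y_i=T^{-1}\sum_t\iota_{it}f_{0t}\lambda_{0i}'b_t$. Each $y_i$ is an average of $m^k\partial_\pi\ell$ over the whole panel with bounded coefficients. So $\mathbb E|y_i|^2\le K_n/n^2$ by (A.3), and the remaining term is $\preceq\|w_\Pi\|_2/n$. The terms in $B$ are symmetric.

Finally, $Q(e,w_h)=\langle G,e\rangle$ for a nonrandom $G$ that is linear in $w_h$, with $|G_{it}|\lesssim\|w_h\|_{it}$. Apply (A.4) to (B.1). ∎

**Proof of Theorem 2.** For a feasible point in Step 3, put
$$
A_*=\tilde\Lambda+A-\Lambda_*,\qquad B_*=\tilde F+B-F_*,\qquad a_*=a\Xi,\qquad b_*=b\Xi'^{-1}.
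$$
Define $w\in\mathbb T$ by
$$
w=\big(\tilde\theta+v_\theta-\theta_0,\ (A_*-a_*)F_*'+\Lambda_*(B_*-b_*)',\ h-h_0\big),
$$
and let $x=\|w\|_2\lesssim1$. Then
$$
\Delta_{it}:=\tilde\alpha_{it}+v_{it}-\alpha_{0,it}=w_{it}+(0,e_{it}+\Upsilon_{it}),\qquad\Upsilon=A_*B_*'-AB'.
$$
The matrix $\Upsilon$ has rank at most $2r$ and entries $O(\delta_n^2)$. The arrays $\Delta_{it}$, $v_{it}$ and $w_{it}$ are uniformly $O(\delta_n)$, and their $\|\cdot\|_2$ norms are $\preceq x+n^{-1/2}$. Put $\gamma=|w_h|+|\dot w_h|$. By Lemma A.2, $\|\gamma\|_2\lesssim x^{3/4}$.

Let $\mathsf q_{it}$ be the bracket in (3.1) minus $\ell_{it}(\eta_0)$.

*Stochastic part.* Taylor expansion in $\alpha$ gives
$$
\mathsf q_{it}=\ell_{it}(\theta_0,\Pi_0,h)-\ell_{it}(\eta_0)+\partial_\alpha\ell_{it}'\Delta_{it}+O\big(M(W_{it})\{\delta_n^2+\delta_n\gamma(Z_{0,it})\}\big).
$$
Apply (A.4) to the first difference. Apply (A.5) to the remainder, with the pilot included among the indices of the class. By Lemma A.1(ii), $\mathbb P_k[\partial_\pi\ell_{it}\Upsilon_{it}]\preceq n^{-1/2}\delta_n^2=n^{-19/14}$. Therefore, uniformly,
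$$
(\mathbb P_k-\bar{\mathbb P})\mathsf q-\mathbb P_k[\partial_\alpha\ell_{it}'w_{it}+\partial_\pi\ell_{it}e_{it}]\preceq n^{-19/14}+n^{-3/4}x+n^{-13/14}x^{3/4}.\tag{B.2}
$$

*Population part.* Regard $\mathcal E_{it}$ as a function of $(\alpha,h)$. Let $Q_{it}$ be the summand of $Q$, and view vectors in $\mathbb R^{p+1}$ as directions for that cell.

For $|\alpha-\alpha_{0,it}|\lesssim\delta_n$, the Hessian of $\mathcal E_{it}$ in $\alpha$ differs from the matrix of $Q_{it}$ by $O(\delta_n+\|\gamma\|_{it})$. Indeed, the term containing $\ddot h$ is multiplied by a conditional mean score, which is bounded in (A.1). The same approximation holds for the expected matrix of the quadratic term in (3.1). Hence
$$
\mathbb E\mathsf q_{it}=\mathcal E_{it}(\alpha_{0,it}+\Delta_{it},h)+O\big(|v_{it}|^2(\delta_n+\|\gamma\|_{it})\big).
$$
At $(\alpha_{0,it},h)$ the conditional mean score is $J_{it}D_0w_h+O(w_h^2)$. So for $|y|\lesssim\delta_n$,
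$$
\begin{aligned}
\mathcal E_{it}(\alpha_{0,it}+y,h)={}&\mathcal E_{it}(\alpha_{0,it},h)+Q_{it}(y,w_h)+\tfrac12Q_{it}(y,y)\\
&+O\big(|y|\,\|w_h\|_{it}\|\gamma\|_{it}+|y|^2(\delta_n+\|\gamma\|_{it})\big).
\end{aligned}
$$
Use this at $y=\Delta_{it}$ and at $y=w_{it}$, subtract, and average over cells. The terms of $Q$ that contain $\Upsilon$ are $\preceq\delta_n^2(x+n^{-1/2})$. We obtain
$$
\bar{\mathbb P}\mathsf q-\mathcal E(\eta_0+w)-Q(e,w)-\tfrac12Q(e,e)\preceq\delta_n(x+n^{-1/2})(x^{3/4}+\delta_n).\tag{B.3}
$$

*Conclusion.* Combine (B.2), (B.3) and Lemma B.2(iii). There is a random variable $C_k$, not depending on the feasible point, such that
$$
\mathcal L_k-C_k-\mathcal E(\eta_0+w)\preceq n^{-19/14}+n^{-3/4}x+n^{-13/14}x^{3/4}+\delta_nx^{7/4}.
$$
The point with $v_\theta=\theta_0-\tilde\theta$, $A_*=a_*$, $B_*=b_*$ and $h=h_0$ has $w=0$. It is feasible w.p.a.1 by Theorem 1 and Lemma B.2(i). Also $\mathcal E(\eta_0+w)\ge cx^2$ by Assumption 3(i). Comparing the minimizer with this point gives
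$$
x\preceq\max(n^{-19/28},\ n^{-3/4},\ n^{-26/35},\ \delta_n^4)=n^{-19/28}.
$$
Since $\chi^k=w+(0,A_*B_*',0)$, the norm, rank and entrywise claims follow.

For the last claim, let $M_\Lambda$ and $M_F$ project off the columns of $\Lambda_0$ and $F_0$, so that $\mathcal M\chi_\Pi^k=M_\Lambda A_*B_*'M_F$. We have $M_\Lambda w_\Pi=M_\Lambda(A_*-a_*)F_*'$, which gives $\|M_\Lambda(A_*-a_*)\|_F\lesssim\sqrt n\,x$. The same bound holds for $M_F(B_*-b_*)$. Since $\|a_*\|_F+\|b_*\|_F\preceq1$ and $a_*b_*'=ab'$,
$$
\|\mathcal M\chi_\Pi^k-\mathcal M(ab')\|_2\preceq n^{-1/2}x+x^2\preceq n^{-33/28}.
$$
The rows $a_i$ are independent and centered, with $\mathbb E|a_i|^2\le K_n/n$. Hence $\mathbb E\|a'\mathcal MG\|_F^2\le K_n\|G\|_F^2/n\le K_nn$, and
$$
|\langle G,\mathcal M(ab')\rangle|\le n^{-2}\|a'\mathcal MG\|_F\|b\|_F\preceq n^{-3/2}.\qquad\blacksquare
$$

### B.2 The least favorable direction

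Fix $j$ and drop it from the superscripts. Let $\mathcal X=\{x\in\mathcal D:\bar\rho(x)>0\}$.

**Lemma B.3.** *The quantities $|v_\theta^*|$ and $\|v_h^*\|_\infty$ are bounded, and $v_\Pi^*=AF_0'+\Lambda_0B'$ with bounded rows. There is a version of $v_h^*$ that is $C^\kappa$ on $\mathcal X$ and satisfies*
$$
|v_h^*(x')-P_x^{l-1}(x')|\lesssim|x'-x|^l\,\bar\rho(x)^{-1/2}\qquad(x\in\mathcal X,\ x'\in\mathcal D,\ 1\le l\le\kappa),\tag{B.4}
$$
*where $P_x^{l-1}$ is its Taylor polynomial of degree $l-1$ at $x$.*

**Proof.** *Step 1: directions without a function component.* Let $\mathbb T_0=\{w\in\mathbb T:w_h=0\}$. Suppose that $v\in\mathbb T_0$ satisfies $Q(v,w)=n^{-2}\sum_{i,t}y_{it}'w_{it}$ for all $w\in\mathbb T_0$, where $\max|y_{it}|\le1$.

By Lemma B.1, $\|v\|_2\lesssim1$. Write $v_\Pi=AF_0'+\Lambda_0B'$ as in (A.2). Testing with a change in the $i$th loading gives
$$
\Big(\frac1T\sum_t\iota_{it}f_{0t}f_{0t}'\Big)A_i=O\Big(1+|v_\theta|+\frac1T\sum_t|B_t|\Big)=O(1).
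$$
So the rows of $A$ are bounded, and likewise those of $B$.

*Step 2: a formula for $v_h^*$.* Write $v=v_h^*$ from now on. For $g\in L_2(\mu)$,
$$
Q(v^*,g)=\int(\mathsf Jv+\mathsf K)g\,dx.
$$
Here $\mathsf J(x)$ is the average over cells and over $R_{it}$ of $\rho_{it}(x\mid R_{it})$ times the last diagonal entry of $J_{it}$. The function $\mathsf K$ is defined in the same way from the last coordinate of $J_{it}D_0(v_\theta^*,v_\Pi^*,0)$. Thus $\mathsf J\asymp\bar\rho$ and $|\mathsf K|\lesssim\bar\rho\max|v_{it}^*|$.

Since $Q(v^*,\mathcal Cg)=0$ for all $g$, we have $\mathsf Jv+\mathsf K=\omega(z)\tau(u)$ for some function $\tau$. Condition (2.3) determines it:
$$
v=\frac{\omega\tau-\mathsf K}{\mathsf J}\ \text{ on }\mathcal X,\qquad\tau(u)=\frac{\int\omega\,\mathsf K/\mathsf J\,dz}{\int\omega^2/\mathsf J\,dz}.\tag{B.5}
$$
Set $v=0$ off $\mathcal X$. It follows that $\|v\|_\infty\lesssim\max|v_{it}^*|$, which is finite for each $n$.

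*Step 3: a bound that is uniform in $n$.* For bounded $g$, write $|g|_1=\int_{\mathcal X}|g|\,dx$ and $\mu|g|=\int|g|\bar\rho\,dx$. Define $\mathcal Sg\in\mathbb T_0$ by $Q(\mathcal Sg+g,w)=0$ for all $w\in\mathbb T_0$. The law of $(Z_{0,it},U_{it})$ is concentrated on $\mathcal X$ and has a bounded density. So Step 1 gives $\max|(\mathcal Sg)_{it}|\lesssim|g|_1$.

Let $v^0\in\mathbb T_0$ solve (4.2) on $\mathbb T_0$. It is bounded by Step 1, and $v^*=v^0+\mathcal Sv+v$. The boundedness claims therefore follow once we show that $|v|_1\lesssim1$.

The form $\mathcal B(g,g')=Q(\mathcal Sg,g')=-Q(\mathcal Sg,\mathcal Sg')$ is symmetric. Hence
$$
|\mathcal B(g,g')|\lesssim\min\big(|g|_1\,\mu|g'|,\ |g'|_1\,\mu|g|\big).\tag{B.6}
$$
Let $\mathcal X_0=\{\bar\rho\ge c\}$, which contains the strip $|z|\le z_0$. A bounded $g$ that vanishes on $\mathcal X_0$ belongs to $\mathbb T$. For such $g$, (4.2) gives
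$$
\Big|\int\mathsf Jvg\,dx+\mathcal B(v,g)\Big|=|Q(v^0,g)|\lesssim\mu|g|.\tag{B.7}
$$

Fix a small constant $\sigma>0$. Split $\mathcal X\setminus\mathcal X_0$ into $O(1/\sigma)$ sets $\mathcal X_1,\mathcal X_2,\dots$ of Lebesgue measure at most $\sigma$, ordered so that $\sup_{\mathcal X_{l+1}}\bar\rho\le\inf_{\mathcal X_l}\bar\rho$. Let $I_l$ be the integral of $|v|$ over $\mathcal X_0\cup\dots\cup\mathcal X_l$. Then $I_0\lesssim\|v\|_2\lesssim1$.

Fix $l\ge1$. Let $v_-$ be the restriction of $v$ to the sets after $\mathcal X_l$, and let $\epsilon$ be the supremum of $\bar\rho$ on those sets. If there are none, $v_-=0$ and the terms involving it below are absent. By Lemma B.1, and by (B.6) and (B.7) with $g=v_-$,
$$
\|v_-\|_2^2\lesssim Q(v_-+\mathcal Sv_-,v_-+\mathcal Sv_-)=\int\mathsf Jv_-^2\,dx+\mathcal B(v_-,v_-)\lesssim(1+I_l)\,\mu|v_-|.
$$
By the Cauchy–Schwarz inequality, $(\mu|v_-|)^2\lesssim\epsilon\|v_-\|_2^2$. Thus $\mu|v_-|\lesssim\epsilon(1+I_l)$.

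Now take $g=\operatorname{sgn}(v)/\mathsf J$ on $\mathcal X_l\cap\{\bar\rho>y\}$ and $g=0$ elsewhere. Then $\mu|g|\lesssim\sigma$ and $|g|_1\lesssim\sigma/\epsilon$. The two bounds in (B.6) give
$$
|\mathcal B(v-v_-,g)|\lesssim\sigma I_l,\qquad|\mathcal B(v_-,g)|\lesssim\sigma(1+I_l).
$$
Insert these in (B.7) and let $y\downarrow0$. This yields $I_l-I_{l-1}\le C\sigma(1+I_l)$, with $C$ independent of $\sigma$. Choose $\sigma=1/(2C)$. Then $1+I_l\le2(1+I_{l-1})$. The number of sets is bounded, so $|v|_1\lesssim1$.

*Step 4: smoothness.* By Assumption 4 and Jensen's inequality, the derivatives of order $l\le\kappa$ of $\bar\rho$, $\mathsf J$ and $\mathsf K$ are $O(\bar\rho^{1-l/(2\kappa)})$. The same holds for $\omega\tau$, which is supported where $\bar\rho\ge c$. So $\bar\rho^{1/(2\kappa)}$ is Lipschitz. By (B.5), the derivatives of order $l$ of $v$ are $O(\bar\rho^{-l/(2\kappa)})$ on $\mathcal X$.

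Put $y=|x'-x|\,\bar\rho(x)^{-1/(2\kappa)}$. If $y$ is below a small constant, $\bar\rho$ is comparable to $\bar\rho(x)$ on the segment from $x$ to $x'$. Taylor's theorem then bounds the left side of (B.4) by $Cy^l$. Otherwise $v(x')$ and each term of the Taylor polynomial are separately $O(y^l)$. Since $l\le\kappa$ and $\bar\rho$ is bounded, (B.4) follows. ∎

**Lemma B.4.** *$\|\hat\Gamma\|_\infty\lesssim\psi$ and $\|\hat\Gamma-\Gamma^*\|_2\preceq n^{-1/3}$.*

**Proof.** The first bound follows from the constraints in Step 4. Put $\epsilon=n^{-1/3}$ and $\tilde Z_{it}=Z_{it}(\tilde\alpha_{it})$.

*A shift inequality.* With the pilot held fixed, $\tilde Z_{it}-Z_{0,it}$ is $O(\delta_n)$ and depends only on $(U_{it},R_{it})$. Since $\sqrt{\rho_{it}}$ is Lipschitz, this shift changes $\rho_{it}$ by $O(\delta_n\sqrt{\rho_{it}}+\delta_n^2)$. So for any bounded array $g_{it}(z,U_{it},R_{it})$,
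$$
|\bar{\mathbb P}g(\tilde Z)-\bar{\mathbb P}g(Z_0)|\lesssim\delta_n\|g(Z_0)\|_2+\delta_n^2\|g\|_\infty.\tag{B.8}
$$
Applied to $g^2$, this gives $\|g(\tilde Z)\|_2\lesssim\|g(Z_0)\|_2+\delta_n\|g\|_\infty$. In particular, by Theorem 1 and Lemma A.2,
$$
\|\partial_z(\tilde h-h_0)(\tilde Z)\|_2\preceq n^{-3/8}\le\epsilon.\tag{B.9}
$$

*A feasible approximation.* Apply tensor-product Lagrange interpolation to $v_h^*$ on each box, with equally spaced nodes that include the endpoints. This operator is bounded in the sup norm and reproduces polynomials of degree at most $\kappa$. By (B.4) with $l=\kappa$, its error at $x$ is $O(\epsilon\,\bar\rho(x)^{-1/2})$. Centering the interpolant gives a bounded $v_h^\circ\in\mathcal G_n$ with $\|v_h^\circ-v_h^*\|_2\lesssim\epsilon$.

Write $v_\Pi^*=AF_*'+\Lambda_*B'$ with bounded rows, and set $v^\circ=(v_\theta^*,A\tilde F'+\tilde\Lambda B',v_h^\circ)$. This direction is feasible. By (B.4) with $l=1$, $\|v_h^*(\tilde Z)-v_h^*(Z_0)\|_2\lesssim\delta_n$. With (B.8) and (B.9), it follows that
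$$
\|\tilde Dv^\circ-\Gamma^*\|_2\preceq\epsilon.\tag{B.10}
$$

*The basic inequality.* Put $w=\hat v-v^\circ$, $x=\|w\|_2$ and $y=\tilde Dw$. Regard $D_0w$, $J$ and $\Gamma^*$ as functions of the index value $z$, and denote the first by $y^0(z)$. Both $y$ and $y^0$ are $O(\psi)$. Also
$$
|y-y^0(\tilde Z)|\lesssim|w_{it}|\,|\partial_z(\tilde h-h_0)(\tilde Z)|.
$$
Hence (B.8) and (B.9) give
$$
\|y-y^0(\tilde Z)\|_2\preceq\epsilon,\qquad\bar{\mathbb P}|y-y^0(\tilde Z)|\preceq\epsilon x,\qquad\|y\|_2+\|y^0(\tilde Z)\|_2\preceq x+\epsilon.\tag{B.11}
$$
Optimality of $\hat v$ means that
$$
\mathbb P_1\big[\tfrac12y'H(\tilde\eta)y+y'H(\tilde\eta)\tilde Dv^\circ\big]\le w_{\theta,j}.
$$
Each of the following replacements changes the left side by an amount $\preceq\epsilon(x+\epsilon)$.

1. Replace $\mathbb P_1$ by $\bar{\mathbb P}$, using (A.5) with envelope $C\psi|y|$.
2. Replace $H(\tilde\eta)$ by $J$, using Assumption 2 and Theorem 1.
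3. Replace $\tilde Dv^\circ$ by $\Gamma^*$, using (B.10).
4. Replace $y$ by $y^0(\tilde Z)$, using (B.11) and the boundedness of $\Gamma^*$.
5. Evaluate $J$ and $\Gamma^*$ at $\tilde Z$, using Assumption 4(ii) and (B.4).
6. Replace $\tilde Z$ by $Z_0$ throughout, using (B.8).

After these replacements the left side equals $\frac12Q(w,w)+Q(w,v^*)$.

Represent $w_\Pi$ as in (A.2) with $(\tilde\Lambda,\tilde F)$. Theorem 1(ii) then gives $\|\mathcal Mw_\Pi\|_2\lesssim\delta_nx$. By (4.2) and Lemma B.1, $Q(w,v^*)=w_{\theta,j}+O(\delta_nx)$ and $Q(w,w)\gtrsim x^2$. Thus $x^2\preceq\epsilon(x+\epsilon)$, so $x\preceq\epsilon$. The lemma follows from (B.10) and (B.11). ∎

### B.3 Proof of Theorem 3

Fix a coordinate $j$ and put $x_n=n^{-19/28}$. Let $\bar{\mathbb P}_0g=n^{-2}\sum_{i,t}m_{it}^0\mathbb Eg_{it}$, and note that $m_{it}^0\le2$.

Let $\eta$ be $\hat\eta_3$, $\hat\eta_4$ or their average. By Theorem 2, $\eta=\eta_0+e+\chi$, where $e$ is $e^3$, $e^4$ or their average. Moreover $\|\chi\|_2\preceq x_n$ and $\chi_h\in\mathcal H-h_0$.

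*Step 1: the empirical term.* The array $\hat\Gamma's(\eta)-\Gamma^{*\prime}s(\eta_0)$ has envelope $g=C(|\hat\Gamma-\Gamma^*|+|\xi(\eta)-\xi_0|)$. We have $\|g\|_2\preceq n^{-1/3}$ and $\|g\|_\infty\lesssim\psi$. Condition on the labels and folds 1–4, and apply Lemma A.1(i) to fold 0. This gives
$$
\mathbb P_0[\hat\Gamma's(\eta)]=-\mathbb P_0\varphi_j+\bar{\mathbb P}_0[\hat\Gamma's(\eta)]+o_p(n^{-1}).\tag{B.12}
$$

*Step 2: a second-order expansion.* Let $\Delta_{it}=\alpha_{it}-\alpha_{0,it}$. The conditional mean score is a $C^3$ function of $\xi$ with bounded derivatives. Expand it first in $h$ around $h_0$, using
$$
\chi_h(Z_{it}(\alpha_{it}))=\chi_h+O\big(|\Delta_{it}||\dot\chi_h|+|\Delta_{it}|^2|\ddot\chi_h|+|\Delta_{it}|^3\big).
$$
Here and below, $\chi_h$ and its derivatives are evaluated at $Z_{0,it}$ when no argument is shown. Then expand to second order in $\alpha$. The result is
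$$
\mathbb E[s_{it}(\eta)\mid X_{it}]=J_{it}\,(D_0(\eta-\eta_0))_{it}+c_{it}(X_{it})\,(e_{it})^2+\mathrm{rem}_{it}.
$$
The function $c_{it}$ is bounded and does not depend on $\eta$, and
$$
|\mathrm{rem}_{it}|\lesssim|\Delta_{it}|^3+|\chi_{it}|(|e_{it}|+|\chi_{it}|)+|\chi_h|^2+|\Delta_{it}|(|\chi_h|+|\dot\chi_h|)+|\Delta_{it}|^2|\ddot\chi_h|.
$$
We have $\|\Delta\|_2\preceq n^{-1/2}$ and $\max|\Delta_{it}|\lesssim\delta_n$. By Lemma A.2,
$$
\bar{\mathbb P}|\mathrm{rem}|\preceq\delta_nn^{-1}+x_n^2+n^{-1/2}x_n^{3/4}+\delta_nn^{-1/2}x_n^{1/2}\preceq n^{-113/112}.
$$
Insert the expansion and (B.12) into (3.3), and use the identity $2(\frac{y+y'}2)^2-\frac12(y^2+y'^2)=yy'$. This gives
$$
\hat\theta_j-\theta_{0,j}=\mathbb P_0\varphi_j-\bar{\mathbb P}_0[\hat\Gamma_{it}'c_{it}\,e_{it}^3e_{it}^4]-\frac12\sum_{k=3,4}\Big\{\bar{\mathbb P}_0[\hat\Gamma'JD_0(e^k+\chi^k)]-\chi_{\theta,j}^k\Big\}+o_p(n^{-1}).\tag{B.13}
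$$

*Step 3: the product term.* The second term in (B.13) equals $\langle G,e^4\rangle$. The matrix $G$ depends only on the labels and folds 1–3, and $\|G\|_2\preceq n^{-1/2}$. By Lemma B.2(ii), the term is $\preceq n^{-3/2}$.

*Step 4: the linear terms.* Each expression in braces is the sum of four parts.

(a) $\bar{\mathbb P}_0[(\hat\Gamma-\Gamma^*)'JD_0\chi^k]\preceq n^{-1/3}x_n=n^{-85/84}$, by Lemma B.4.

(b) $\bar{\mathbb P}_0[(\hat\Gamma-\Gamma^*)'JD_0e^k]\preceq n^{-4/3}$, by Lemmas B.2(ii) and B.4.

(c) The third part is $(\bar{\mathbb P}_0-\bar{\mathbb P})[\Gamma^{*\prime}JD_0(e^k+\chi^k)]$. By (A.4), applied to nonrandom arrays, its $(\theta,h)$ component is $\preceq n^{-3/4}x_n+n^{-3/2}$.

For the matrix component, let $G^*$ be the bounded nonrandom matrix with $Q(v^*,G)=\langle G^*,G\rangle$ for all matrices $G$. Put $G^\dagger_{it}=(m_{it}^0-1)G_{it}^*$. The component equals $\langle G^\dagger,e^k+\chi_\Pi^k\rangle$.

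By Lemma A.1(ii), $\|G^\dagger\|_{\rm op}\preceq\sqrt n$, so $\|\mathcal PG^\dagger\|_2\preceq n^{-1/2}$. Lemma B.2(ii) gives $\langle G^\dagger,e^k\rangle\preceq n^{-3/2}$. Since $\chi_\Pi^k$ has bounded rank, $\langle G^\dagger,\chi_\Pi^k\rangle\preceq n^{-1/2}x_n$.

(d) The last part is $Q(v^*,e^k+\chi^k)-\chi_{\theta,j}^k$. By (4.2) it equals $\langle G^*,\mathcal M\chi_\Pi^k\rangle$, which is $o_p(n^{-1})$ by Theorem 2.

All four parts are $o_p(n^{-1})$. Thus $n(\hat\theta-\theta_0)=n\,\mathbb P_0\varphi+o_p(1)$.

*Step 5: the limit law.* The $\varphi_{it}$ are centered, and $|\varphi_{it}|\lesssim M(W_{it})$ by Lemma B.3. By (A.3),
$$
\mathbb E\Big|n^{-1}\sum_{i,t}(m_{it}^0-1)\varphi_{it}\Big|^2\lesssim q_0^{-2}-1\to0.
$$
This proves the linear representation.

The vectors $y_i=T^{-1/2}\sum_t\varphi_{it}$ are independent and centered. By Lemma A.1(i), $|y_i|\le K_n$ except with probability $O(n^{-5})$. Also $\mathbb E|y_i|^8\lesssim T^4$. The Cauchy–Schwarz inequality gives $\mathbb E|y_i|^4\le K_n$. Hence $N^{-2}\sum_i\mathbb E|y_i|^4\to0$, and Lyapunov's theorem applies.

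*Step 6: the variance estimator.* By Markov's inequality, conditionally on the labels and folds 1–4, $\mathbb P_0|\hat\varphi-\varphi|^2\preceq n^{-2/3}$. Replacing $\hat\varphi$ by $\varphi$ therefore changes $\hat\Omega$ by an amount $\preceq Ln^{-1/3}$.

After this replacement, each entry has variance $O(L^2/N)$ by independence across units. Its mean differs from the corresponding entry of $\Omega_{NT}$ by $o(1)$, because of (A.3) and $1\le\mathbb E[m_{it}^0m_{it'}^0]\le q_0^{-2}$. ∎

### B.4 Proof of Corollary 1

In case (a), $h_0$ is odd in $z$, so (2.3) holds. Since $\dot h_0$ is bounded away from zero on $\mathcal D$, $h_0$ also satisfies (4.1).

In case (b), put $\varepsilon_u=\varepsilon_{it}-u'(\beta_{it}-\bar\beta_0)$. Then
$$
\int\omega(z)h_0(z+y,u)\,dz=\mathbb E\int_0^{y-\varepsilon_u}\omega(z)\,dz.
$$
At $y=0$ this equals $-\omega(0)\mathbb E\varepsilon_u=0$. It is nondecreasing in $y$, with slope at least $\omega(0)/2$ on a neighborhood of zero that does not depend on $u$. So (2.3) and (4.1) hold for $h_0$.

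In both cases, adding a function $g$ that satisfies (2.3) changes the left side of (4.1) by at most $\|g\|_{\rm sm}\,y^2$. Hence the stated class $\mathcal H$ satisfies Assumption 1(iv). Proposition 1 and Theorem 3 now apply. ∎

### B.5 Proof of Theorem 4

Let $\Sigma_{jl}=Q(v^{*j},v^{*l})=v_{\theta,l}^{*j}$, and put $v^\tau=\sum_j\tau_jv^{*j}$ for $\tau\in\mathbb R^p$. By (4.2), $v^\tau$ is $Q$-orthogonal to every $w\in\mathbb T$ with $w_\theta=0$, and $v_\theta^\tau=\Sigma\tau$. It follows that $\bar W_{NT}=\Sigma^{-1}$.

The $\varphi_{it}$ are martingale differences in $t$. The information equality therefore gives $\Omega_{NT}=\Sigma\to\bar W_\infty^{-1}$.

Extend $v_h^\tau$ to $\mathbb R^{d+1}$ by composing it with the projection onto $\mathcal D$. Mollify it at bandwidth $1/\log n$, and apply $\mathcal C$. The result $g^\tau$ is bounded, with $\|g^\tau\|_{\rm sm}\le K_n$. By (B.4), $\|g^\tau-v_h^\tau\|_2\to0$.

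Write $v_\Pi^\tau=A^\tau F_0'+\Lambda_0B^{\tau\prime}$ with bounded rows, and define
$$
\eta_\tau=\big(\theta_0+\Sigma\tau/n,\ (\Lambda_0+A^\tau/n)(F_0+B^\tau/n)',\ h_0+g^\tau/n\big).
$$
For fixed $\tau$ and large $n$, this point is in the parameter space and has rank $r$. Keep the law of $X_{it}$ given the unit's past unchanged.

We have $\xi(\eta_\tau)-\xi_0=y/n$, where the array $y$ is bounded and $\|y-D_0v^\tau\|_2\to0$. The log-likelihood ratio is
$$
-\frac1n\sum_{i,t}s_{it}(\eta_0)'y_{it}-\frac1{2n^2}\sum_{i,t}y_{it}'\,\partial_\xi^2\ell(W_{it};\xi_{0,it})\,y_{it}+O_p(n^{-1}).
$$
In the first sum we may replace $y$ by $D_0v^\tau$, by orthogonality of martingale differences. The second sum concentrates around its mean by (A.3). So the log-likelihood ratio equals
$$
\tau'\frac1n\sum_{i,t}\varphi_{it}-\frac12\tau'\bar W_\infty^{-1}\tau+o_p(1).
$$
The submodel is thus locally asymptotically normal with information $\mathcal I=\bar W_\infty^{-1}$. The parameter satisfies $n(\theta_\tau-\theta_0)\to\mathcal I\tau$.

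In such a model, the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) states that the limit law of a regular estimator of a parameter with derivative $\mathsf D$ is the convolution of $\mathcal N(0,\mathsf D\mathcal I^{-1}\mathsf D')$ with a probability law. Here $\mathsf D=\mathcal I$, so the Gaussian factor has variance $\bar W_\infty^{-1}$.

Finally, by Theorem 3 and Le Cam's third lemma, $n(\hat\theta-\theta_\tau)$ converges under $\eta_\tau$ to $\mathcal N(0,\bar W_\infty^{-1})$ for every $\tau$. Hence $\hat\theta$ is regular. ∎
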